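\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\dep}{\operatorname{dep}}

\begin{document}

\title{Optimal Integer Prefix Codes for Every Trade-Off between Maximum and Average Length in $O(n\log n)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambous, Charalambous and Rezaei minimized a convex combination of the maximum and the average codeword length, for every value of the weighting parameter, over real-valued lengths. They asked for a Huffman-like algorithm for integer lengths. This paper gives one that treats all values of the parameter together. It starts from the Huffman tree, raises the weights along one path, and moves a node when its weight reaches a threshold. For a source with $n$ symbols and any code alphabet, it finds all breakpoints of the optimal pay-off, and the least average length under every length limit, in $O(n\log n)$ time and $O(n)$ space, with real arithmetic at unit cost. The numbers of codewords of each length in an optimal code, for any parameter or limit, are then obtained in time proportional to the maximum length. Earlier methods take quadratic time in the worst case for the whole trade-off, and $O(n\log n)$ was the best published worst-case bound for a single limit. For every fixed code alphabet, a matching $\Omega(n\log n)$ lower bound is proved for algebraic computation trees, even when the probabilities are given in sorted order.
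\end{abstract}

\section{Introduction}

Prefix codes for a known source have been optimized under several criteria. Huffman's algorithm minimizes the average codeword length \cite{Huffman,vanLeeuwen}, a variant of it minimizes an exponential average \cite{Humblet}, and the package-merge algorithm minimizes the average under a limit on the maximum length \cite{LH}. Charalambous, Charalambous and Rezaei \cite{CCR} proposed a criterion that gives weight $\alpha$ to the maximum length and weight $1-\alpha$ to the average. Their main theorem solves the relaxation to real-valued lengths for all $\alpha$. As $\alpha$ grows, the least probable symbols merge one by one into a group of equal weight, and the merging points are found in linear time from sorted probabilities. Rounding up gives a code whose pay-off is within one of the optimum. The integer problem is left open in their conclusion.

The purpose of this paper is to solve the integer problem exactly, again for all $\alpha$, and to determine how much computation this takes.

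\subsection{Problem Formulation and Discussion of Results}

A source has $n$ symbols with probabilities $p(x_1)\ge\dots\ge p(x_n)>0$, and the code alphabet has $D\ge2$ letters. It is assumed that $n>D$, since otherwise one letter per symbol suffices. A vector $\mathbf l$ of positive integers is \emph{admissible} if $\sum_x D^{-l(x)}\le1$, that is, if it is the length vector of a prefix code.

\begin{problem}\label{prob}
Given $\mathbf p$ and $D$, find for every $\alpha\in[0,1]$ an admissible vector minimizing
\[
\mathbb L_\alpha(\mathbf l,\mathbf p)=\alpha\max_x l(x)+(1-\alpha)\sum_x p(x)l(x).
\]
\end{problem}

Let $C(k)$ be the least average length of an admissible vector with maximum at most $k$, and put
\[
K=\lceil\log_D n\rceil,\qquad m=\Big\lceil\frac{n-1}{D-1}\Big\rceil .
\]
Then $C(k)$ is finite exactly when $k\ge K$, and $m$ is the number of internal nodes of the Huffman tree. In particular $K\le m<n$. The \emph{profile} of a code lists the number of codewords of each length. It determines the length vector when shorter words are assigned to more probable symbols. Arithmetic and comparisons on real numbers, and the usual operations on $O(\log n)$-bit integers, have unit cost. Space is counted in such numbers.

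The results are as follows.
\begin{enumerate}
\item The optimal maximum length is governed by a merging rule on the internal nodes of the Huffman tree. It equals $K$ plus the number of nodes on one path of a tree, and this tree changes fewer than $m$ times as $\alpha$ grows (Theorem~\ref{thm:rule} and Lemma~\ref{lem:moves}).
\item All breakpoints in $\alpha$ and all values $C(k)$ are computed deterministically in $O(n\log n)$ time and $O(n)$ space, with constants independent of $D$. The profile of an optimal code for any $\alpha$ is then found in time proportional to its maximum length (Theorem~\ref{thm:main}).
\item For fixed $D$, every algebraic computation tree that outputs the ordered breakpoints has depth $\Omega(n\log n)$, even for sorted probabilities (Theorem~\ref{thm:lower}). In this model the integer problem is thus harder than its relaxation by exactly a logarithmic factor.
\end{enumerate}

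\subsection{Relations to Literature}

Larmore and Przytycka \cite{LP} wrote Huffman coding as a shortest path problem with Monge weights, in which each edge is one level of the code tree; see \cite{GZ} for the $D$-ary and limited-length forms. A single value of $\alpha$ amounts to adding a constant to every edge \cite{AST}, so it can be handled in linear time on sorted input by Wilber's algorithm \cite{Wilber}. A single length limit $L$ has proved more difficult. Package-merge takes $O(nL)$ time \cite{LH,Baer}. Faster algorithms for large $L$ were given in \cite{AST,Schieber}, and Chi and Lian \cite[Corollary 6.3]{CL} recently obtained $O(n\log(L+1))$ for binary codes and sorted input.

Problem~\ref{prob} concerns all limits up to the height $H$ of the Huffman tree. Package-merge and the dynamic program of \cite{GZ} give all values $C(k)$ in $O(nH)$ time. Liddell and Moffat \cite{LM} descend from the Huffman code to the limit $L$ in $O(n(H-L+1))$ time, and \cite[Lemma 4.5]{CL} passes from one limit to the next in $O(n)$ time. Since $H$ and the number of breakpoints can both be of order $n$, each of these bounds is quadratic for the whole trade-off. No subquadratic bound appears to have been known. The algorithm below handles all limits within the worst-case time that \cite{CL} needs for one. It improves on $O(nH)$ whenever $H$ grows faster than $\log n$. It gives no gain when $H=O(\log n)$, and it is not faster than \cite{CL} if only one limit is wanted.

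Several ingredients come from earlier work. Lemma~\ref{lem:pm} is the package-merge theorem \cite{LH,Baer} together with the path formulation \cite{LP,GZ}. The convexity of $C$, which reappears in Lemma~\ref{lem:flow}, is known from the theory of Monge paths \cite{AST}. Seddighin and Seddighin \cite{SS} study package-merge lists under changes of the input, and their use of bounded shifts of position is related to Lemma~\ref{lem:inter}. Moving a node when its weight overtakes another is the basic step of adaptive Huffman coding \cite{Gallager,Vitter}. Advancing along a tree path until a capacity is used up is the blocking-flow technique of Sleator and Tarjan \cite{ST}, and Erickson \cite{Erickson} uses a similar sweep for parametric shortest paths in planar graphs. The new step is to show that, after about $\log_D n$ rounds, all remaining rounds of package-merge reduce to one such sweep with fewer than $m$ moves.

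Section~\ref{sec:rule} derives the merging rule and the algorithm. Section~\ref{sec:lengths} gives the optimal codes, the lower bound and two consequences. Section~\ref{sec:example} works through an example, and Section~\ref{sec:end} lists open questions.

\section{Node Weights and Merging Rule}\label{sec:rule}

Let $N=(D-1)m+1$. This is the least integer that is at least $n$ and congruent to $1$ modulo $D-1$, so $N-n\le D-2$ and $N\le D^K$. Let $q_1\le\dots\le q_N$ consist of $N-n$ zeros followed by the source probabilities. Put $q_t=\infty$ for $t>N$, and $S(t)=q_1+\dots+q_t$ with $S(0)=0$.

A \emph{list} is a nondecreasing sequence $b(1),b(2),\dots$ in $[0,\infty]$ with finitely many finite entries. Lists are compared entrywise. The \emph{merge} of $q$ and $b$ is the list of the finite entries of both, followed by infinite entries. Each of the two keeps its own order, and entries of $q$ come first in a tie. If $a$ is this merge, define
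\[
\Phi(b)(i)=\sum_{t=D(i-1)+1}^{Di}a(t).
\]
The package-merge lists are $b_0\equiv\infty$ and $b_k=\Phi(b_{k-1})$. Since $\Phi$ is monotone and $b_1\le b_0$, they satisfy $b_{k+1}\le b_k$.

Write $a_k$ for the merge of $q$ and $b_{k-1}$, and $F_k(i)=b_k(1)+\dots+b_k(i)$. For $k\ge1$ the number $F_k(i)$ is the sum of the first $Di$ entries of $a_k$, and hence
\begin{equation}\label{eq:dp}
F_k(i)=\min_{0\le j\le Di}\{F_{k-1}(j)+S(Di-j)\}.
\end{equation}
When $F_k(i)$ is finite, the minimum is attained at $j=J_k(i)$, the number of entries of $b_{k-1}$ among the first $Di$ entries of $a_k$.

\begin{lemma}[\cite{LH,Baer,LP,GZ}]\label{lem:pm}
For every $k\ge1$,
\begin{equation}\label{eq:path}
C(k)=F_k(m)=\min\sum_{r=1}^{\ell}S(Di_r-i_{r-1}),
\end{equation}
where the minimum is over all $\ell\le k$ and all integers $0=i_0<\dots<i_\ell=m$. For $k\ge K$, set
\begin{equation}\label{eq:back}
i_k=m,\qquad i_{r-1}=J_r(i_r),\qquad t_r=Di_r-i_{r-1}\qquad(r=k,\dots,1).
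\end{equation}
Then $t_1\le\dots\le t_k$. Giving $q_t$ the length $\#\{r:t_r\ge t\}$ and discarding the zeros of $q$ yields an admissible vector $\mathbf l^{(k)}$ with maximum at most $k$ and average $C(k)$.
\end{lemma}

\begin{proof}
A proof in the present notation is given in the Appendix.
\end{proof}

Now run Huffman's algorithm on $q_1,\dots,q_N$, replacing the $D$ smallest weights by their sum $m$ times. Let $h(1),\dots,h(m)$ be the sums created, so that $h(m)=1$, and let $h(j)=\infty$ for $j>m$. The algorithm removes $q_1,\dots,q_N,h(1),\dots,h(m-1)$ in nondecreasing order, $D$ at a time. Therefore $h$ is a list and $\Phi(h)=h$.

The next lemma shows that $K$ rounds bring every package to within one position of its final weight.

\begin{lemma}\label{lem:inter}
The following statements hold.
\begin{enumerate}
\item $b_k\ge h$ for all $k$, and $b_k=h$ for $k\ge m$.
\item For $k\ge K$, the entry $b_k(j)$ is finite exactly when $j\le m$, and
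\begin{equation}\label{eq:inter}
h(j)\le b_k(j)\le h(j+1)\qquad(1\le j\le m).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the merge of $q$ and $h$.

1) The inequality follows from $b_0\ge h$, monotonicity and $\Phi(h)=h$. Suppose that $1\le k\le m$ and that $b_{k-1}(j)=h(j)$ for $j<k$. The first $Dk$ weights removed by Huffman's algorithm come from $q$ and $h(1),\dots,h(k-1)$, so they all occur in $a_k$. Thus $a_k(t)\le a(t)$ for $t\le Dk$, which gives $b_k(j)=h(j)$ for $j\le k$. By induction this holds for $k=m$. Since $b_m(j)\ge h(j)=\infty$ for $j>m$, it follows that $b_m=h$.

2) The statement on finiteness follows from 1) and from $F_k(m)=C(k)<\infty$. Suppose that a list $b$ satisfies $b(j)\le h(j+c)$ for all $j$. Deleting $c$ entries from $a$ moves each remaining entry by at most $c$ positions. Hence entry $t$ of the merge of $q$ and $b$ is at most $a(t+c)\le a(t+D\lceil c/D\rceil)$. Summing over a block of $D$ positions gives
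\[
\Phi(b)(i)\le h(i+\lceil c/D\rceil)\qquad\text{for all }i .
\]
The hypothesis holds for $b_0$ with $c=m$. Therefore $b_k(j)\le h(j+\lceil m/D^k\rceil)$, and $m\le N\le D^K$ completes the proof.
\end{proof}

For $1\le j\le m$ and real $y$, define
\[
\rho(y)=\#\{t:q_t\le y\},\qquad P_j(y)=\Big\lceil\frac{j+\rho(y)}{D}\Big\rceil .
\]
A finite entry $b(j)$ has position $j+\rho(b(j))$ in the merge of $q$ and $b$. So it is a summand of entry $P_j(b(j))$ of $\Phi(b)$. The function $P_j(y)$ is nondecreasing in $j$ and $y$ and right-continuous in $y$. For $j\le Di$,
\begin{equation}\label{eq:thr}
P_j(y)\le i\iff y<q_{Di-j+1}.
\end{equation}
Moreover, for $y\ge h(j)$,
\begin{equation}\label{eq:up}
j<P_j(y)\le m\quad\text{if }j<m,\qquad P_j(y)=m+1\quad\text{if }j=m.
\end{equation}
The upper bounds hold because $j+\rho(y)\le j+N=Dm+1-(m-j)$. For the lower bounds, note that $h(1)>0$, so the merge $a$ of $q$ and $h$ has at most $D-2$ zeros. Hence $h(j)\ge a(Dj-1)+a(Dj)>a(Dj)$, and the position of $h(j)$ exceeds $Dj$.

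For $k\ge K$ and $1\le j\le m$, put
\[
\delta_k(j)=b_k(j)-b_{k+1}(j),\qquad M_k(j)=\sum_{u=1}^{j}\delta_k(u),\qquad \mu_k=C(k)-C(k+1)=M_k(m),
\]
with $M_k(0)=0$. Below, $|\cdot|$ denotes Lebesgue measure.

\begin{lemma}\label{lem:flow}
For $k\ge K$ and $1\le i\le m$,
\begin{equation}\label{eq:flow}
\delta_{k+1}(i)=\sum_{j=1}^{m-1}\big|\{y\in[b_{k+1}(j),b_k(j)):P_j(y)=i\}\big| .
\end{equation}
Consequently $\mu_{k+1}=M_k(m-1)$ and $\mu_k=b_k(m)-1$. In particular $\mu_k$ is nonincreasing, and it is zero for $k\ge m$.
\end{lemma}

\begin{proof}
Change $b_{k+1}$ into $b_k$ by raising one entry at a time, in the order $j=m,m-1,\dots,1$. The sequence remains a list throughout. While entry $j$ has the value $y$, entry $i$ of the image under $\Phi$ is a continuous function of $y$. On an interval where $\rho(y)$ is constant, no position in the merge changes. There the function has slope $1$ if $P_j(y)=i$ and slope $0$ otherwise. The total increase is $\Phi(b_k)(i)-\Phi(b_{k+1})(i)=\delta_{k+1}(i)$, and $j=m$ contributes nothing by \eqref{eq:up}. This proves \eqref{eq:flow}.

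Summing over $i$ and using \eqref{eq:up} gives $\mu_{k+1}=M_k(m-1)$. Equivalently, $\mu_k-\mu_{k+1}=b_k(m)-b_{k+1}(m)$. For $k\ge m$, Lemma~\ref{lem:inter} gives $\mu_k=0$ and $b_k(m)=1$. The formula for $\mu_k$ follows by telescoping.
\end{proof}

For fixed $k\ge K$, the possibly empty intervals
\[
Z_{k,j}=[M_k(j-1),M_k(j)),\qquad 1\le j\le m,
\]
partition $[0,\mu_k)$. For $\mu\in Z_{k,j}$ define
\[
v_k(\mu)=j,\qquad y_k(\mu)=b_{k+1}(j)+\mu-M_k(j-1).
\]
The variable $\mu$ will play the role of $\alpha/(1-\alpha)$. The following lemma tracks one value of $\mu$ from each round to the next.

\begin{lemma}\label{lem:step}
Let $k\ge K$, $0\le\mu<\mu_k$ and $j=v_k(\mu)$. If $\mu\ge\mu_{k+1}$, then $j=m$. Otherwise $j<m$ and
\[
v_{k+1}(\mu)=P_j(y_k(\mu))>j .
\]
\end{lemma}

\begin{proof}
Since $\mu_{k+1}=M_k(m-1)$, the case $j=m$ occurs exactly when $\mu\ge\mu_{k+1}$. On $[0,\mu_{k+1})$ consider the function $\psi(\nu)=P_{v_k(\nu)}(y_k(\nu))$. By \eqref{eq:up} it satisfies $v_k(\nu)<\psi(\nu)\le m$.

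The map $y_k$ translates $Z_{k,u}$ onto $[b_{k+1}(u),b_k(u))$. For $u<u'$, \eqref{eq:inter} gives $b_k(u)\le h(u+1)\le b_{k+1}(u')$. Thus $y_k$ is increasing. Since $v_k$ is nondecreasing and both maps are right-continuous, $\psi$ is nondecreasing and right-continuous. The sets $\psi^{-1}(1),\dots,\psi^{-1}(m)$ are therefore consecutive intervals starting at $0$, each closed on the left and open on the right. By \eqref{eq:flow} their lengths are $\delta_{k+1}(1),\dots,\delta_{k+1}(m)$. Hence $\psi^{-1}(i)=Z_{k+1,i}$ for every $i$, that is, $\psi=v_{k+1}$.
\end{proof}

For $0\le\mu\le\mu_K$, define the \emph{node weights}
\begin{equation}\label{eq:W}
W_j(\mu)=h(j)+\sum_{k\ge K}\big|Z_{k,j}\cap[0,\mu)\big|,\qquad 1\le j\le m .
\end{equation}
Each is continuous, piecewise linear and nondecreasing, with $W_j(0)=h(j)$ and $W_j(\mu_K)=b_K(j)$. Let $T(\mu)$ be the graph on $\{1,\dots,m\}$ in which each $j<m$ has the parent $P_j(W_j(\mu))$. By \eqref{eq:up} it is a tree with root $m$. The tree $T(0)$ consists of the internal nodes of a Huffman tree. For $\mu<\mu_K$, the \emph{active path} is the path in $T(\mu)$ from $v_K(\mu)$ to the root.

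\begin{theorem}[Merging rule]\label{thm:rule}
Let $0\le\mu<\mu_K$, and let $d\ge1$ be the integer with $\mu_{K+d}\le\mu<\mu_{K+d-1}$.
\begin{enumerate}
\item The active path has exactly $d$ nodes, namely $v_K(\mu),\dots,v_{K+d-1}(\mu)$.
\item The node $j=v_k(\mu)$ of this path has weight $W_j(\mu)=y_k(\mu)\in[b_{k+1}(j),b_k(j))$.
\item The right derivative of $W_j$ at $\mu$ is $1$ if $j$ is on the active path, and $0$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $j$. Suppose that $K\le k<k'$, $\nu\in Z_{k,j}$ and $\nu'\in Z_{k',j}$. Since $\nu'<\mu_{k'}$, repeated use of Lemma~\ref{lem:step} gives $v_k(\nu')<v_{k'}(\nu')=j=v_k(\nu)$, and so $\nu'<\nu$. Thus the intervals $Z_{k,j}$ with $k\ge K$ are disjoint, and those with larger $k$ lie further left. If $\mu\in Z_{k,j}$, then \eqref{eq:W} becomes
\[
W_j(\mu)=h(j)+\sum_{k'>k}\delta_{k'}(j)+\mu-M_k(j-1)=y_k(\mu),
\]
because the first two terms add up to $b_{k+1}(j)$.

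By this identity and Lemma~\ref{lem:step}, the parent of $v_k(\mu)$ in $T(\mu)$ is $v_{k+1}(\mu)$ for $K\le k<K+d-1$, and $v_{K+d-1}(\mu)=m$. This proves 1) and 2). The right derivative of $W_j$ at $\mu$ is the number of $k$ with $\mu\in Z_{k,j}$, which gives 3).
\end{proof}

\begin{remark}
Definition \eqref{eq:W} involves all the lists $b_k$, but the rule can be followed knowing only $q$, $h$, $b_K$ and $b_{K+1}$. The last two determine where the active path starts, the weights determine the tree, and the active path determines how the weights grow. In general $T(\mu)$ is an auxiliary tree and not the tree of the optimal code.
\end{remark}

It remains to bound the number of changes of $T(\mu)$. Say that a node \emph{passes} $i$ when its parent changes from a value at most $i$ to a value greater than $i$. For $1\le i\le m$, put
\[
\pi(i)=\#\{j\le m:P_j(h(j))\le i\},\qquad \theta_i=q_{Di-\pi(i)+1}.
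\]
Here $\pi(i)<i$ by \eqref{eq:up}. Since $P_j(h(j))$ is nondecreasing in $j$, it is at most $i$ exactly when $j\le\pi(i)$. If $\pi(i)\ge1$, then \eqref{eq:thr} gives $h(\pi(i))<\theta_i$, so $b_k(\pi(i))\ge\theta_i$ holds for only finitely many $k$. Let $\kappa_i$ be the largest such $k\ge K$. Let $\kappa_i=0$ if there is none or if $\pi(i)=0$.

\begin{lemma}\label{lem:moves}
As $\mu$ runs from $0$ to $\mu_K$, an index $i$ is passed exactly once if $\kappa_i>0$, and never otherwise. It is passed by the node $\pi(i)$, when the weight of this node reaches $\theta_i$. In particular there are fewer than $m$ changes of parent. For $k\ge K$ and $1\le i\le m$,
\begin{equation}\label{eq:J}
J_{k+1}(i)=\begin{cases}\pi(i)-1,&k\le\kappa_i,\\ \pi(i),&k>\kappa_i.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Let $h(j)\le y\le b_K(j)$. There are three cases.
\begin{itemize}
\item If $j>\pi(i)$, then $P_j(y)\ge P_j(h(j))>i$.
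\item If $j<\pi(i)$, then \eqref{eq:inter} gives $P_j(y)\le P_{j+1}(h(j+1))\le i$.
\item If $j=\pi(i)$, then $P_j(y)\le i$ exactly when $y<\theta_i$, by \eqref{eq:thr}.
\end{itemize}
Take $y=W_j(\mu)$, which rises continuously from $h(j)$ to $b_K(j)$. This gives the statements on passing. Each change of parent passes some index $i<m$, so there are fewer than $m$ changes. Finally, $J_{k+1}(i)$ counts the $j$ with $P_j(b_k(j))\le i$. Taking $y=b_k(j)$, which is nonincreasing in $k$, gives \eqref{eq:J}.
\end{proof}

\subsection{An Algorithm for Computing All Breakpoints}

The \emph{slack} of a node $j<m$ with parent $i$ is $q_{Di-j+1}-W_j(\mu)$. By \eqref{eq:thr} it is positive, and it is the increase of $W_j$ at which the parent next changes. The root has infinite slack. Let $\dep(j)$ be the number of nodes on the path from $j$ to the root. Algorithm~\ref{alg} follows the merging rule from one event to the next.

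\begin{algorithm}[ht]
\caption{All breakpoints of Problem~\ref{prob}}\label{alg}
\begin{algorithmic}[1]
\STATE compute $h$, $\pi$, $b_1,\dots,b_{K+1}$ and $M_K$; record $J_1,\dots,J_K$
\STATE build $T(0)$ with its slacks; $\mu\leftarrow0$; $L\leftarrow m$; $\mu_m\leftarrow0$; $\kappa_i\leftarrow0$ for all $i$
\FOR{$s=1$ to $m$}
\WHILE{$\mu<M_K(s)$}
\STATE $d\leftarrow\dep(s)$; $\mu_k\leftarrow\mu$ for $K+d\le k<L$; $L\leftarrow K+d$
\STATE $\Delta\leftarrow\min\{M_K(s)-\mu,\ \text{least slack on the path from $s$ to the root}\}$
\STATE subtract $\Delta$ from all slacks on this path; $\mu\leftarrow\mu+\Delta$
\STATE list the nodes $j$ of this path with slack $0$, each with $k_j=K+d-\dep(j)$
\FOR{each listed node $j$}
\STATE $i\leftarrow$ parent of $j$; $w\leftarrow q_{Di-j+1}$
\WHILE{$q_{Di-j+1}=w$}
\STATE $\kappa_i\leftarrow k_j$; $i\leftarrow i+1$
\ENDWHILE
\STATE make $i$ the parent of $j$, and give $j$ the slack $q_{Di-j+1}-w$
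\ENDFOR
\ENDWHILE
\ENDFOR
\STATE $\mu_k\leftarrow\mu$ for $K\le k<L$
\end{algorithmic}
\end{algorithm}

The tree is stored as a dynamic tree of Sleator and Tarjan \cite{ST}. This structure maintains a rooted forest on $m$ nodes with real costs in $O(m)$ space. In $O(\log m)$ amortized time it can cut a node from its parent, link a root to a node of another tree, set a cost, add a number to all costs on the path from a node to its root, or find a least cost on such a path. It also returns $\dep(j)$ within this time, once subtree sizes are kept in the binary trees that represent its paths.

\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} computes $\mu_K,\dots,\mu_m$ and $\kappa_1,\dots,\kappa_m$ in $O(n\log n)$ time and $O(n)$ space, with constants independent of $D$. Afterwards every $J_k(i)$ is available in constant time.
\end{proposition}

\begin{proof}
Call one iteration of the outer while loop a \emph{step}. At its start, $M_K(s-1)\le\mu<M_K(s)$, so $s=v_K(\mu)$.

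\emph{The tree.} Suppose that a step starts at $\mu=\nu$ with the tree $T(\nu)$ and the correct slacks, as the first step does. Then $\Delta>0$ and $v_K=s$ on $[\nu,\nu+\Delta)$. Until the tree first changes, Theorem~\ref{thm:rule} shows that on this interval the slacks on the path from $s$ fall at unit rate, while all others stay fixed. A change requires a slack to reach zero. So the tree and the active path are constant on $[\nu,\nu+\Delta)$. By continuity of the weights, exactly the listed nodes change parent at $\nu+\Delta$. A listed node $j$ then has weight $w$, and by \eqref{eq:thr} the inner while loop stops at $i=P_j(w)$. The step therefore ends with $T(\nu+\Delta)$ and the correct slacks.

\emph{The values $\mu_k$.} Let $d(\mu)$ be the number of nodes on the active path, with $d(\mu_K)=0$. By Theorem~\ref{thm:rule}, for $k\ge K$ the value $\mu_k$ is the least $\mu$ with $K+d(\mu)\le k$. The function $d$ is nonincreasing and is constant during each step. Hence this least value is the start of a step or the final value $\mu_K$, and it is the value assigned.

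\emph{The values $\kappa_i$.} During a step, a node $j$ that is listed at its end equals $v_k(\mu)$ for $k=k_j$. Its weight lies in $[b_{k+1}(j),b_k(j))$ and increases strictly to $w$. Hence
\[
b_{k+1}(j)<w\le b_k(j).
\]
The inner while loop runs through the indices $i$ that $j$ passes. For each of them, Lemma~\ref{lem:moves} gives $j=\pi(i)$ and $w=\theta_i$, so $\kappa_i=k_j$. By the same lemma, an index that is never passed has $\kappa_i=0$.

\emph{Time.} After sorting, if needed, $h$ and $\pi$ take $O(n)$ time \cite{vanLeeuwen}. Each of the $K+1$ rounds of package-merge takes $O(N+m)=O(n)$ time. A step ends with $\mu=M_K(s)$ or with a change of parent, so there are fewer than $2m$ steps. The inner while loop makes fewer than $m$ iterations in total. The nodes of slack zero are listed by repeatedly finding a least slack and overwriting it with a positive number. Thus $O(m)$ dynamic tree operations suffice. An infinite slack may be stored as $\mu_K+1$, since it then always exceeds $\mu_K-\mu$. The total time is $O(nK+m\log m)=O(n\log n)$.

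\emph{Space and access.} Only the two most recent lists $b_k$ are kept. For each $k\le K$, store one bit per finite entry of $a_k$, telling whether it comes from $b_{k-1}$. Then $J_k(i)$ is a prefix count in this string. Cut the string into blocks of $\lceil\frac12\log_2n\rceil$ bits, store the count before each block, and use one shared table for counts within a block \cite{Jacobson}. This gives constant-time access with $O(n/\log n)$ words per string, and $O(n)$ words in all. For $k>K$ use \eqref{eq:J} and $J_k(0)=0$.
\end{proof}

\section{Optimal Codeword Lengths}\label{sec:lengths}

The preceding results combine into the solution of Problem~\ref{prob}. The breakpoints are indexed by the maximum length, so they decrease with the index.

\begin{theorem}\label{thm:main}
Let $n>D\ge2$, and let $\mathbf p$ be any positive probability vector. Put $\alpha_{K-1}=1$ and
\begin{equation}\label{eq:alpha}
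\alpha_k=\frac{\mu_k}{1+\mu_k}=1-\frac1{b_k(m)},\qquad k\ge K .
\end{equation}
Then $1>\alpha_K\ge\dots\ge\alpha_m=0$, and the following statements hold.
\begin{enumerate}
\item For $K\le k\le m$ and $\alpha\in[\alpha_k,\alpha_{k-1}]$, the vector $\mathbf l^{(k)}$ minimizes $\mathbb L_\alpha(\mathbf l,\mathbf p)$ over all admissible vectors. The minimum is $\alpha k+(1-\alpha)C(k)$.
\item With unit-cost real arithmetic, all $\alpha_k$ and $C(k)$ for $K\le k\le m$ are computed deterministically in $O(n\log n)$ time and $O(n)$ space.
\item After this computation, the profile of $\mathbf l^{(k)}$ is obtained in $O(k)$ time for any $K\le k\le m$. Given any $\alpha\in[0,1]$, the profile of an optimal code is obtained in time proportional to its maximum length.
\end{enumerate}
All constants are independent of $D$.
\end{theorem}

\begin{proof}
The second equality in \eqref{eq:alpha} and the ordering follow from Lemma~\ref{lem:flow}.

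1) Let $f(k)=\alpha k+(1-\alpha)C(k)$ for $k\ge K$. An admissible vector with maximum $k$ has pay-off at least $f(k)$, and $\mathbf l^{(k)}$ has pay-off at most $f(k)$. So it suffices to minimize $f$. Now
\[
f(k+1)-f(k)=\alpha-(1-\alpha)\mu_k=(1+\mu_k)(\alpha-\alpha_k).
\]
Since $\alpha_k$ is nonincreasing, $k$ minimizes $f$ whenever $\alpha_k\le\alpha\le\alpha_{k-1}$.

2) Use Proposition~\ref{prop:alg}, together with $C(m)=h(1)+\dots+h(m)$ and $C(k)=C(k+1)+\mu_k$.

3) The recursion \eqref{eq:back} takes $O(k)$ time. Since $t_1\le\dots\le t_k$, exactly $\max\{0,t_r-(N-n)\}$ source symbols have length at least $k-r+1$. Differences of these numbers give the profile. Given $\alpha$, scan upwards from $K$ to the least $k$ with $\alpha_k\le\alpha$. Either $k=K$, or $\alpha_{k-1}>0$ and so $C(k-1)>C(k)$. In both cases $\mathbf l^{(k)}$ has maximum exactly $k$, and it is optimal by 1).
\end{proof}

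\subsection{A Matching Lower Bound}

An algebraic computation tree uses the four arithmetic operations and branches on the sign of any computed value. On input $\mathbf p$, Algorithm~\ref{alg} unfolds into such a tree.

\begin{theorem}\label{thm:lower}
Fix $D\ge2$. Every algebraic computation tree that outputs $(\alpha_K,\dots,\alpha_m)$, or $(C(K),\dots,C(m))$, for all sorted positive probability vectors of length $n$ has depth $\Omega(n\log n)$. Moreover, some sources have $\Omega(n)$ distinct breakpoints.
\end{theorem}

\begin{proof}
The proof is a reduction from sorting. Let $m\ge3$ and $e=\lfloor(m-1)/2\rfloor$, and take any $c_1,\dots,c_e\in(0,1/e)$. For $2\le i\le m-1$, put $g_i=c_{i/2}$ if $i$ is even and $g_i=1$ if $i$ is odd. Define unnormalized weights recursively, writing $R_i=S((D-1)i+1)$:
\[
q_t=\begin{cases}
0,&t\le N-n,\\
1,&N-n<t\le2D-1,\\
R_{i-1}+g_i,&(D-1)i+2\le t\le(D-1)(i+1)+1,\quad 2\le i\le m-1.
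\end{cases}
\]
Here $R_1\ge2$, $R_i\ge R_{i-1}+1$ and $0<g_i\le1$, so the weights are sorted. Dividing by $R_m$ gives the source.

Apply \eqref{eq:path} with the unnormalized weights. From the cost of each step $j\to i$ subtract $R_{j+1}+\dots+R_i$. This lowers the cost of every sequence by the same amount $R_1+\dots+R_m$. The remaining cost of the step is
\[
S(Di-j)-\sum_{u=j+1}^{i}R_u=\sum_{s=1}^{i-j-1}\big(q_{(D-1)i+1+s}-R_{i-s}\big).
\]
The term $s=1$ is $g_i$ if $i<m$, and it is infinite if $i=m$. Each later term is at least $R_{i-1}-R_{i-s}\ge1$. Thus unit steps cost $0$, the step $2u-2\to2u$ costs $c_u$ for $1\le u\le e$, and every other step costs at least $1$.

The $e$ cheap double steps do not overlap, and their total cost is less than $1$. So for $0\le u\le e$, a best sequence with at most $m-u$ steps consists of the $u$ cheapest of them and of unit steps. In particular $m-e\ge K$. If $c_{(1)}\le\dots\le c_{(e)}$ are the numbers $c_u$ in sorted order, then
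\[
R_m\,C(m-u)=\sum_{i=1}^mR_i+c_{(1)}+\dots+c_{(u)},
\]
and hence, for $1\le u\le e$,
\[
c_{(u)}=R_m\big(C(m-u)-C(m-u+1)\big)=\frac{R_m\,\alpha_{m-u}}{1-\alpha_{m-u}} .
\]
Distinct $c_u$ therefore give $e$ distinct breakpoints.

The source is built from $c$, and the sorted vector is recovered from either output, without any branching. A tree as in the statement thus yields a tree with the same branchings that sorts $c$. Each of its finitely many leaves outputs fixed rational functions of $c$. Each of the $e!$ strict orderings is an open set, so some leaf receives a subset of it with positive measure. The rational functions at that leaf agree on this subset with the coordinates taken in that order, and so they agree with them identically. Different orderings therefore need different leaves. Some path has at least $\log_3e!$ branchings, which is $\Omega(n\log n)$ for fixed $D$.
\end{proof}

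For these sources there are $\Theta(n)$ optimal codes to report, each with maximum length $\Theta(n)$. Writing out all their profiles would take quadratic time, which is why Theorem~\ref{thm:main} produces them on request.

\subsection{Limited-Length Coding and General Pay-Offs}

\begin{corollary}
After the $O(n\log n)$ computation of Theorem~\ref{thm:main}, the following can be done.
\begin{enumerate}
\item For any integer $L\ge K$, the profile of a code of least average length among those with maximum at most $L$ is found in $O(\min\{L,m\})$ time.
\item For any function $G$ that is nondecreasing in both arguments, an admissible vector minimizing $G\big(\max_xl(x),\sum_xp(x)l(x)\big)$ is found with at most $m$ evaluations of $G$ and $O(n)$ further time.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:pm} and~\ref{lem:inter}, $C(k)=C(m)$ for $k\ge m$. For 1), take $\mathbf l^{(k)}$ with $k=\min\{L,m\}$. For 2), a vector with maximum $L$ has pay-off at least $G(k,C(k))$ for this same $k$, while $\mathbf l^{(k)}$ has pay-off at most $G(k,C(k))$. It therefore suffices to minimize this quantity over $K\le k\le m$.
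\end{proof}

\section{An Illustrative Example}\label{sec:example}

Let $D=2$ and $\mathbf p=(30,15,11,6,4,2,1,1)/70$, so that $K=3$ and $m=7$. In units of $1/70$,
\[
h=(2,4,8,14,25,40,70),\qquad b_3=(2,4,8,16,26,47,107),
\]
\[
b_4=(2,4,8,14,26,42,77),\qquad M_3=(0,0,0,2,2,7,37).
\]
The tree $T(0)$ is the path $1,2,\dots,7$, and the active path starts at node $4$. At $\mu=1/70$ the weight of this node reaches the source probability $15/70$. Its parent changes from $5$ to $6$, and $\kappa_5=3$ is recorded. This is the only move. The start of the active path shifts to node $6$ at $\mu=2/70$, and to node $7$ at $\mu=7/70$. The complete solution is as follows.

\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$70\mu$&active path&$k$&range of $\alpha$&$\mathbf l^{(k)}$&$70\,C(k)$\\ \hline
$[0,1)$&$4,5,6,7$&7&$[0,1/71]$&$(1,2,3,4,5,6,7,7)$&163\\
$[1,2)$&$4,6,7$&6&$[1/71,1/36]$&$(1,3,3,3,4,5,6,6)$&164\\
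$[2,7)$&$6,7$&5&$[1/36,1/11]$&$(1,3,3,4,4,4,5,5)$&166\\
$[7,37)$&$7$&4&$[1/11,37/107]$&$(2,2,3,3,4,4,4,4)$&173\\
$\ge37$&none&3&$[37/107,1]$&$(3,3,3,3,3,3,3,3)$&210
\end{tabular}
\end{center}

For comparison, at $\alpha=1/2$ the real-valued solution of \cite{CCR} gives weight $3/14$ to the first symbol and $11/98$ to each of the others. Rounding its lengths up gives $(3,4,\dots,4)$, with pay-off $53/14\approx3.79$. The integer optimum is $3$.

\section{Conclusion and Future Directions}\label{sec:end}

For integer codeword lengths, the whole trade-off between maximum and average length is obtained from $\lceil\log_Dn\rceil+1$ rounds of package-merge and one sweep over the Huffman tree. For a fixed code alphabet, its worst-case complexity in the algebraic model is $\Theta(n\log n)$, whether or not the input is sorted.

Two questions are not settled here. The lower bound does not apply to a single length limit, for which linear time on sorted real weights may be possible. It also uses Huffman trees of linear height, so a bound such as $O(n\log H)$ for the whole trade-off is not excluded.

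\appendix[Proof of Lemma~\ref{lem:pm}]

Let $E(k)$ be the minimum in \eqref{eq:path}. It will be shown that $F_k(m)\le E(k)\le C(k)\le F_k(m)$.

By \eqref{eq:dp}, a sequence with $\ell\le k$ steps costs at least $F_\ell(m)\ge F_k(m)$. This is the first inequality.

For the second, suppose that $C(k)$ is finite, and take a vector attaining it. Let $\ell\le k$ be its maximum; $\ell\ge2$ because $n>D$. Write $1-\sum_xD^{-l(x)}=zD^{-\ell}$ with an integer $z\ge0$. If $z\ge D-1$, a longest codeword could be shortened, so $z\le D-2$. Also $z\equiv1-n\equiv N-n$ modulo $D-1$, and hence $z=N-n$. Giving the zeros of $q$ the length $\ell$ therefore yields a full $D$-ary tree of height $\ell$, with $N$ leaves and $m$ internal nodes.

Let $i_r$ count the internal nodes of depth at least $\ell-r$. Then $0=i_0<\dots<i_\ell=m$. There are $Di_r-i_{r-1}$ leaves of depth at least $\ell-r+1$, and their total weight is at least $S(Di_r-i_{r-1})$. Summing over $r$ gives $C(k)\ge E(k)$.

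For the third inequality, suppose that $F_k(m)$ is finite. By \eqref{eq:dp}, the recursion \eqref{eq:back} is well defined, with $i_0=0$, $0\le t_r\le N$ and $F_k(m)=\sum_rS(t_r)$. Let $r\ge2$ and $t_{r-1}\ge1$. Then $i_{r-1}\ge1$ and
\[
q_{t_{r-1}}\le a_{r-1}(Di_{r-1})\le b_{r-1}(i_{r-1}).
\]
The last entry is among the first $Di_r$ entries of $a_r$, and entries of $q$ come first in a tie. Hence $t_r\ge t_{r-1}$.

Put $l_t=\#\{r:t_r\ge t\}$ for $1\le t\le N$. Then $l_t\le k$ and $\sum_tq_tl_t=\sum_rS(t_r)=F_k(m)$. Since $t_r\ge t$ holds exactly for the last $l_t$ values of $r$,
\[
m=\sum_{r=1}^k(Di_r-i_{r-1})D^{r-k-1}=\sum_{t=1}^N\sum_{u=1}^{l_t}D^{-u}=\frac{N-\sum_tD^{-l_t}}{D-1}.
\]
Thus $\sum_tD^{-l_t}=1$, and in particular every $l_t$ is positive. Discarding the zeros of $q$ leaves an admissible vector with maximum at most $k$ and average $F_k(m)$. This proves $C(k)\le F_k(m)$ and the statements on $\mathbf l^{(k)}$. \hfill$\square$

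\end{document}
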